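# Learning residual finite-state tree automata from quadratically many membership queries and nearly optimal positive samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasprzik [1] shows that the canonical residual finite-state tree automaton (RFTA) of a regular tree language can be learned with $O(n_+^3)$ membership queries from a suitable positive sample with $n_+$ nodes. The sample has to use every transition of the minimal *deterministic* automaton, which can be exponentially larger than the RFTA.

In this paper we remove the dependence on the deterministic automaton. Our algorithm PRESI runs in polynomial time, asks at most $3n_+^2$ queries, and succeeds on every sample admitted in [1]. It also succeeds on every sample that contains a certain set of at most $(m+1)p$ trees, where $p$ is the number of states of the canonical RFTA and $m$ is at most its number of transitions. Over a fixed alphabet of maximal rank $\rho$ these are $O(p^{\rho+1})$ trees.

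We prove that the number of queries is optimal up to a constant factor, and that every learner asking polynomially many queries needs $\Omega(p^{\rho+1}/\log p)$ trees. A second learner, whose running time is not restricted, attains this bound. For that learner the number of trees is even polynomial in the size of a smallest non-deterministic automaton.

## 1 Introduction

A learner in Grammatical Inference has to construct a finite description of an unknown language $L$ from partial information. We study learners that receive a finite *positive sample* of $L$ and may ask *membership queries* (MQs). Angluin [2] proved that the minimal deterministic automaton of a regular string language can be found efficiently in this setting if the sample uses all of its useful transitions. Besombes and Marion [3] obtained the corresponding result for deterministic finite-state tree automata (DFTA).

Residual automata were introduced for strings by Denis et al. [4] and for trees by Carme et al. [5]. They provide a canonical description $\mathcal R_L$ that can be exponentially smaller than the deterministic one. For strings there are learners working from given data [6] and from membership and equivalence queries [7].

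The closest predecessor of our work is Kasprzik's algorithm RESI [1], which infers $\mathcal R_L$ for a tree language with $O(n_+^3)$ MQs from an *R-representative* sample with $n_+$ nodes. The setting is revisited in [8], with attention to hidden exponential costs. An R-representative sample has at least as many nodes as the minimal DFTA has useful transitions. The succinctness of $\mathcal R_L$ thus benefits the output of RESI, but not its data or its queries.

We show that it can benefit all three. Let $\mathcal R_L$ have $p$ states, and let its transitions have $m$ different left-hand sides.

- We define *P-representative* samples. Every R-representative sample is P-representative, the property survives the addition of further examples, and $(m+1)p$ trees always suffice for it. The saving in nodes can be exponential. The algorithm PRESI computes $\mathcal R_L$ from any such sample in polynomial time with at most $3n_+^2$ MQs, whatever the ranks of the symbols (Theorem 1).
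- Every learner needs $\Omega(n_+^2)$ MQs, even on R-representative samples (Theorem 2).
- Over a fixed alphabet of maximal rank $\rho$, PRESI needs $O(p^{\rho+1})$ trees. No learner with polynomially many MQs can improve on this by more than a factor of order $\log p$ (Theorem 3).
- If only queries are charged, then any non-deterministic automaton for $L$ can take the place of $\mathcal R_L$ in the sample bound (Theorem 4). As a consequence, with a number of queries polynomial in $n_+$ and a parameter $N$, where $p\le N\le 2^{\varepsilon p}$, the optimal number of trees is $\Theta(p^{\rho+1}/\log N)$ (Corollary 2).

Several ingredients come from earlier work. PRESI starts from the table of [1,3] and uses their technique of exchanging direct subtrees one at a time. Naming states by pieces of the data and refuting each wrong rule by one context is the method of distributional learning [9,10], which was applied to trees in [11]; see [12] for a survey. Those learners converge in the limit to some grammar for the target. They enumerate tuples of candidates, so the rank must be bounded, and the contexts they need depend on the candidates they have collected. Here the output is the canonical automaton, and one small sample guarantees success whatever else the data contain. Theorem 4 combines halving with balanced queries, as in Bshouty et al. [13], and the teaching method of Goldman and Mathias [14] with a lemma that makes negative examples unnecessary.

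Section 2 fixes the notation. Section 3 introduces the sample condition, presents PRESI, and establishes its correctness and complexity. Section 4 contains the lower bounds and the second learner, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Regular tree languages and residual languages

Let $\Sigma$ be a ranked alphabet with maximal rank $\rho\ge1$, and let $\mathbb T_\Sigma$ be the set of trees over $\Sigma$. A *context* is a tree in which exactly one leaf is a hole $\Box$, and $e[t]$ results from putting $t$ into the hole of $e$. The size of a tree or context is its number of nodes. For $X\subseteq\mathbb T_\Sigma$, the set $Subt(X)$ consists of all subtrees of members of $X$, and $Cont(X)$ of all contexts $e$ such that $e[t]\in X$ for some tree $t$.

For a string $w$ of unary symbols, $tw$ denotes the tree obtained by applying the symbols of $w$ to $t$, first symbol first. We identify $w$ with the context $\Box w$, and we regard a string language as a tree language by writing a leaf $\bot$ in front of each string. We put $\mathbb B=\{0,1\}$. Logarithms are binary.

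A *finite-state tree automaton* (FTA) $\mathcal A=\langle\Sigma,Q,F,\delta\rangle$ works bottom-up with transitions $\langle f,q_1\cdots q_n\rangle\mapsto q$, where $f$ has rank $n$. We call $\langle f,q_1\cdots q_n\rangle$ the *left-hand side* of the transition. A tree is accepted if some run assigns a state in $F$ to its root. In a DFTA no two transitions share a left-hand side.

Throughout, the target $L$ is a non-empty regular tree language. The *residual* of a tree $t$ is $t^{-1}L=\{e\mid e[t]\in L\}$. There are finitely many residuals, and $t^{-1}L\ne\emptyset$ iff $t\in Subt(L)$.

**Definition 1.** A *witness* for a residual $x$ is a context $e\in x$ that lies in no residual strictly contained in $x$. A residual is *prime* if it has a witness.

We use two elementary facts.

- **(F1)** If $y$ is a residual and $e\in y$, then there is a prime $x$ with $e\in x\subseteq y$. Indeed, $e$ is a witness for any minimal residual $x$ with this property.
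- **(F2)** If $s_i^{-1}L\subseteq t_i^{-1}L$ for all $i$, then $f(s_1,\dots,s_n)^{-1}L\subseteq f(t_1,\dots,t_n)^{-1}L$. This follows by exchanging one subtree at a time.

By (F2), for residuals $x_i=t_i^{-1}L$ the residual $f(x_1,\dots,x_n):=f(t_1,\dots,t_n)^{-1}L$ is independent of the choice of the $t_i$.

**Definition 2 ([5]).** The *canonical RFTA* $\mathcal R_L$ has the primes as states and the primes containing $\Box$ as accepting states. For primes $x_1,\dots,x_n,x$ it has the transition $\langle f,x_1\cdots x_n\rangle\mapsto x$ iff $x\subseteq f(x_1,\dots,x_n)$.

An RFTA is an FTA in which the contexts accepted from each state form a residual. Carme et al. [5, Theorem 2 and Section 5] show that $\mathcal R_L$ accepts $L$, that it is the unique state-minimal RFTA for $L$ with a maximal set of transitions, and that it can be computed from any FTA for $L$. We do not distinguish isomorphic automata.

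Let $p$ be the number of primes and $m$ the number of left-hand sides of $\mathcal R_L$. By (F1), a tuple $\langle f,x_1\cdots x_n\rangle$ with prime $x_i$ is a left-hand side iff $f(x_1,\dots,x_n)\neq\emptyset$. In this case we call the residual $f(x_1,\dots,x_n)$ a *value*. Clearly $m\le|\Sigma|p^\rho$.

### 2.2 Learning tools

A *sample* is a finite non-empty set $X\subseteq L$, and $n_+$ denotes the total number of nodes of its trees. Both $Subt(X)$ and $Cont(X)$ have at most $n_+$ elements. The *observation table* of $X$ has an entry $obs(s,e)$ for each $s\in Subt(X)$ and $e\in Cont(X)$, which is $1$ if $e[s]\in L$ and $0$ otherwise.

A *learner* is a deterministic algorithm that receives a sample, asks MQs, and returns an FTA. A sample $X_0$ is *characteristic* for $L$ and a given learner if the learner returns $\mathcal R_L$ on every sample $X$ with $X_0\subseteq X\subseteq L$.

For residuals $x_1,\dots,x_n$, we say that $X$ *realizes* $\langle f,x_1\cdots x_n\rangle$ if some $f(s_1,\dots,s_n)\in Subt(X)$ satisfies $s_i^{-1}L=x_i$ for all $i$. In these terms the earlier sample conditions read as follows.

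**Definition 3 ([3,1]).** A sample is *representative* if it realizes $\langle f,x_1\cdots x_n\rangle$ for all $f$ and all residuals $x_1,\dots,x_n$ with $f(x_1,\dots,x_n)\ne\emptyset$. A representative sample $X$ is *R-representative* if $Cont(X)$ contains a witness for every prime.

## 3 Learning residual finite-state tree automata

### 3.1 Samples and RFTA

We shall require only the left-hand sides of $\mathcal R_L$ to be realized. In return, the sample has to provide evidence against wrong transitions. This evidence may be indirect.

**Definition 4.** The *$X$-excluded* pairs form the smallest set of pairs of residuals closed under the following rules.

- **(E1)** If $Cont(X)$ contains an element of $x\setminus y$, then $(x,y)$ is $X$-excluded.
- **(E2)** Let $u=f(u_1,\dots,u_n)$ and $v=f(v_1,\dots,v_n)$ be in $Subt(X)$, and let $1\le i\le n$. If $(u^{-1}L,v^{-1}L)$ is $X$-excluded and $u_j^{-1}L\subseteq v_j^{-1}L$ for all $j\ne i$, then $(u_i^{-1}L,v_i^{-1}L)$ is $X$-excluded.

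**Definition 5.** A sample $X$ is *P-representative* if

- **(P1)** $X$ realizes every left-hand side of $\mathcal R_L$,
- **(P2)** $Cont(X)$ contains a witness for every prime, and
- **(P3)** $(x,y)$ is $X$-excluded whenever $x$ is a prime, $y$ is a value, and $x\not\subseteq y$.

All three conditions are preserved when members of $L$ are added to $X$. The next lemma shows that they also take care of the primes themselves and of the inclusions between them.

**Lemma 1.** *Every prime is a value. In particular, under (P1) every prime is the residual of a tree in $Subt(X)$.*

*Proof.* Let $x=f(t_1,\dots,t_n)^{-1}L$ be a prime with witness $e$. In the tree $e[f(t_1,\dots,t_n)]\in L$ we replace $t_1,\dots,t_n$ in turn, staying in $L$. When $t_i$ is reached, the context around it belongs to $t_i^{-1}L$, and by (F1) to some prime $x_i\subseteq t_i^{-1}L$. We replace $t_i$ by a tree with residual $x_i$.

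At the end we have $e\in f(x_1,\dots,x_n)$, and $f(x_1,\dots,x_n)\subseteq x$ by (F2). Since $e$ is a witness for $x$, equality holds. ∎

**Lemma 2.** *Every R-representative sample is P-representative.*

*Proof.* Let $X$ be R-representative. Conditions (P1) and (P2) are immediate. For (P3) we show that $(x,y)$ is $X$-excluded for all residuals $x,y$ that admit a context $e\in x\setminus y$. We use induction on the depth of the hole in $e$. If $e=\Box$, then (E1) applies because $\Box\in Cont(X)$.

Otherwise write $e=e'[f(w_1,\dots,w_{i-1},\Box,w_{i+1},\dots,w_n)]$, and put $z_j=w_j^{-1}L$ and
$$x'=f(z_1,\dots,z_{i-1},x,z_{i+1},\dots,z_n),\qquad y'=f(z_1,\dots,z_{i-1},y,z_{i+1},\dots,z_n).$$
Then $e'\in x'\setminus y'$. As $x'\neq\emptyset$, the tuple defining $x'$ is realized by some $u=f(u_1,\dots,u_n)\in Subt(X)$.

If $y'\ne\emptyset$, then the tuple defining $y'$ is realized by some $v\in Subt(X)$. The pair $(x',y')$ is $X$-excluded by induction, and (E2) applied to $u$ and $v$ yields the claim.

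If $y'=\emptyset$, choose $e_0$ with $e_0[u]\in X$. The context $e_0[f(u_1,\dots,u_{i-1},\Box,u_{i+1},\dots,u_n)]$ lies in $Cont(X)$ and in $x$. It does not lie in $y$, since $e_0\notin y'$. Thus (E1) applies. ∎

Let $\lambda$ be the least number such that every prime is the residual of a tree of size at most $\lambda$, every prime has a witness of size at most $\lambda$, and every non-empty difference $x\setminus y$ of a prime and a value has an element of size at most $\lambda$.

**Lemma 3.** *There is a P-representative sample of at most $(m+1)p$ trees, each of size at most $(\rho+1)\lambda$.*

*Proof.* For each prime $x$ choose a smallest tree $t_x$ with residual $x$ and a smallest witness $e_x$. The $p$ trees $e_x[t_x]$ ensure (P2). For each left-hand side $\langle f,x_1\cdots x_n\rangle$ with value $y$, add

- the tree $e_z[f(t_{x_1},\dots,t_{x_n})]$ for one prime $z\subseteq y$, and
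- for each of the at most $p-1$ primes $x\not\subseteq y$, the tree $e[t_x]$ for a smallest $e\in x\setminus y$.

Trees of the first kind ensure (P1), and those of the second kind ensure (P3) by (E1). All these trees belong to $L$ and obey the size bound. ∎

*Example 1.* Consider the standard example $L=\mathbb B^*1\mathbb B^{n-1}$ (see [4]). Its residuals are the $2^n$ sets $L\cup\bigcup_{i\in J}\mathbb B^i$ with $J\subseteq\{0,\dots,n-1\}$. Every representative sample therefore has at least $2^n$ nodes.

The primes are the residuals with $|J|\le1$. They are reached by the strings in the set $Z$ consisting of the empty string and $1,10,\dots,10^{n-1}$. Let
$$X=\{ua10^{n-1}\mid u\in Z,\ a\in\mathbb B\}.$$
This sample satisfies (P1). The context $10^{n-1}$ is a witness for the prime $L$, which is contained in every residual. The context $0^i$ is a witness for $L\cup\mathbb B^i$ and separates this prime from every residual that does not contain it. So $X$ is P-representative, and it has at most $4(n+1)^2$ nodes.

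### 3.2 The algorithm PRESI

PRESI fills in the observation table once and never extends it. Further information is kept in a partial map $W$ from pairs of subtrees to contexts, where $W(s,s')$ is a context that is known to accept $s$ and to reject $s'$. We write
$$s\preceq s'\quad\text{iff}\quad W(s,s')\text{ is currently undefined.}$$
A new context is stored for a single pair and is not tested against all rows. The pseudo-code is given in Figure 1.

```
Input:  A sample X of L, a membership oracle for L.
Output: An FTA.

 1  S := Subt(X);  E := Cont(X);  query obs(s,e) for all s ∈ S, e ∈ E;
 2  for all s, s' ∈ S do
 3     if some e ∈ E has obs(s,e) = 1 and obs(s',e) = 0 then W(s,s') := e;
 4  while (T) or (C) is applicable do apply one of them:
 5     (T) s ≼ t and t ≼ u, but e := W(s,u) is defined:
 6           if e[t] ∈ L then W(t,u) := e else W(s,t) := e;
 7     (C) u = f(u_1,…,u_n) and v = f(v_1,…,v_n) are in S and
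           u_j ≼ v_j for all j, but e := W(u,v) is defined:
 8           find the least i with e[f(v_1,…,v_i,u_{i+1},…,u_n)] ∉ L;
 9           W(u_i,v_i) := e[f(v_1,…,v_{i-1},□,u_{i+1},…,u_n)];
10  K := the set of all s ∈ S for which there is e ∈ E with obs(s,e) = 1
         such that every s' ∈ S with s' ≼ s and obs(s',e) = 1 has s ≼ s';
11  return R_K.
```

**Fig. 1.** Algorithm PRESI

When the loop ends, $\preceq$ is a preorder (Lemma 4). The states of $\mathcal R_K$ are the classes $[s]$ of $K$ under the equivalence "$s\preceq s'$ and $s'\preceq s$". The class $[s]$ is accepting if $obs(s,\Box)=1$; by line 3 this does not depend on the representative. The transitions are all
$$\langle f,[s_1]\cdots[s_n]\rangle\mapsto[s]$$
such that $s_1,\dots,s_n,s\in K$, $f(s_1,\dots,s_n)\in S$ and $s\preceq f(s_1,\dots,s_n)$.

### 3.3 Proofs for PRESI

**Theorem 1.** *On every sample, PRESI asks at most $3n_+^2$ MQs and runs in time polynomial in $n_+$, with a degree independent of $\Sigma$. On every P-representative sample it returns $\mathcal R_L$. In particular,*

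1. *it returns $\mathcal R_L$ on every R-representative sample, and*
2. *it has a characteristic sample for $L$ of at most $(m+1)p$ trees, each of size at most $(\rho+1)\lambda$.*

We prove correctness here and the resource bounds in Subsection 3.4. In contrast to [1], we cannot show that $\preceq$ agrees with the inclusion of residuals on all of $S$: additional examples may bring in composite residuals about which the sample says too little. We show that the errors on such trees do no harm.

**Lemma 4.** *The loop ends after at most $|S|^2$ iterations. The final relation $\preceq$ is a preorder, and for all $s,s'\in S$:*

- *(a) if $s^{-1}L\subseteq s'^{-1}L$, then $s\preceq s'$;*
- *(b) if $(s^{-1}L,s'^{-1}L)$ is $X$-excluded, then $s\not\preceq s'$.*

*Proof.* We claim that $W(s,s')\in s^{-1}L\setminus s'^{-1}L$ whenever it is defined. Lines 3 and 6 clearly preserve this invariant. In (C) put $h_i=e[f(v_1,\dots,v_i,u_{i+1},\dots,u_n)]$. By the invariant, $h_0\in L$ and $h_n\notin L$. So line 8 finds an index $i\ge1$ with $h_{i-1}\in L$ and $h_i\notin L$, and line 9 preserves the invariant as well. This gives (a), and hence reflexivity.

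Each iteration defines $W$ on a new pair, which bounds the number of iterations. At the end $\preceq$ is transitive because (T) is not applicable.

We prove (b) by induction on the derivation in Definition 4, for all representatives $s,s'$ at once. Rule (E1) is handled by line 3. Suppose that the pair is obtained by (E2) from $u$, $v$ and $i$, and that $s\preceq s'$. By (a) we have $u_i\preceq s\preceq s'\preceq v_i$, and $u_j\preceq v_j$ for $j\ne i$. As (C) is not applicable, $u\preceq v$. This contradicts the induction hypothesis. ∎

For the rest of this subsection let $X$ be P-representative.

**Corollary 1.** *Let $s,u\in S$, where $s^{-1}L$ is prime and $u^{-1}L$ is a value or a prime. Then $s\preceq u$ iff $s^{-1}L\subseteq u^{-1}L$.*

*Proof.* Combine Lemma 1, (P3) and Lemma 4. ∎

**Lemma 5.** *A tree $s\in S$ belongs to $K$ iff $s^{-1}L$ is prime.*

*Proof.* By Lemma 1 we can fix, for each prime $x$, a tree $t_x\in S$ with residual $x$. We use Lemma 4(a) without further mention.

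"$\Leftarrow$": Let $x=s^{-1}L$ be prime, and let $e\in E$ be a witness for it, which exists by (P2). Consider $s'\in S$ with $s'\preceq s$ and $obs(s',e)=1$. By (F1) there is a prime $y$ with $e\in y\subseteq s'^{-1}L$. Then $t_y\preceq s'\preceq s$, so $y\subseteq x$ by Corollary 1. Since $e$ is a witness for $x$, we get $y=x$. Hence $x\subseteq s'^{-1}L$ and $s\preceq s'$. Thus $s\in K$.

"$\Rightarrow$": Let $e$ be a context for which $s$ passes the test in line 10. By (F1) there is a prime $x$ with $e\in x\subseteq s^{-1}L$. Then $t_x\preceq s$ and $obs(t_x,e)=1$, so the test gives $s\preceq t_x$. For every prime $y\subseteq s^{-1}L$ we now have $t_y\preceq s\preceq t_x$, and therefore $y\subseteq x$ by Corollary 1. By (F1) it follows that $s^{-1}L=x$. ∎

We can now prove that $\mathcal R_K$ is $\mathcal R_L$. By Lemmata 1 and 5 and Corollary 1, the map $[s]\mapsto s^{-1}L$ is a bijection from the states of $\mathcal R_K$ to the primes. It matches the accepting states of the two automata.

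Consider a transition of $\mathcal R_K$ arising from $s\preceq u$ with $u=f(s_1,\dots,s_n)\in S$. The residuals of the $s_i$ are prime and $u^{-1}L\ne\emptyset$, so $u^{-1}L$ is a value. By Corollary 1 we have $s^{-1}L\subseteq u^{-1}L$. Hence the image of the transition belongs to $\mathcal R_L$.

Conversely, let $\langle f,x_1\cdots x_n\rangle\mapsto x$ be a transition of $\mathcal R_L$. By (P1) its left-hand side is realized by some $u=f(s_1,\dots,s_n)\in S$. The trees $s_1,\dots,s_n,t_x$ lie in $K$ by Lemma 5, and $t_x\preceq u$ by Lemma 4(a). So the transition has a preimage in $\mathcal R_K$.

Items 1 and 2 of Theorem 1 follow from Lemmata 2 and 3, since P-representative samples remain so when examples are added.

### 3.4 Complexity

Line 1 asks at most $n_+^2$ MQs. Rule (T) asks one query and is applied at most $|S|^2\le n_+^2$ times.

Rule (C) is applied at most once to each pair $(u,v)$, because afterwards one of the conditions $u_i\preceq v_i$ fails for good. An application asks at most $n$ queries, where $n$ is the rank of the root of $u$. These ranks add up to at most $n_+$ over all $u\in S$, since distinct subtrees are rooted at distinct nodes of the sample. Hence (C) asks at most $|S|\cdot n_+\le n_+^2$ queries, and the total is at most $3n_+^2$.

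An iteration increases the maximal size of a stored context by at most $2n_+$. All contexts and queries therefore have size $O(n_+^3)$. The searches in Figure 1 range over at most three elements of $S\cup E$ at a time, together with their direct subtrees, and the transitions are read off pairs in $K\times S$. So the running time is polynomial, with a degree independent of the ranks. This completes the proof of Theorem 1. ∎

The factor $\lambda$ cannot be dropped from the bound on the number of *nodes*, for any polynomial-time learner that works over all alphabets. This follows by the argument with cycles of prime length known from passive learning [15]. Let $\pi_1,\dots,\pi_k$ be the first $k$ prime numbers and $\Pi$ their product. Take a unary symbol $a$, leaves $c$ and $c_{ij}$ for $0\le j<\pi_i$, and the sets $Y_{ij}=\{a^n\mid n\equiv j \bmod \pi_i\}$. Put
$$L'=ca^*\cup\bigcup_{i,j}c_{ij}Y_{ij},\qquad L''=L'\setminus\{ca^n\mid n\equiv-1\bmod\Pi\}.$$
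In both languages the $Y_{ij}$ are residuals and every residual is a union of them, so both canonical RFTA have size polynomial in $k$. The languages differ only on trees with at least $\Pi\ge2^k$ nodes. If both had characteristic samples with polynomially many nodes, then for large $k$ the union of these would be a sample of both. A polynomial-time learner would receive the same answers for both targets and fail on one of them.

## 4 Optimality

### 4.1 The number of queries

**Theorem 2.** *Suppose that a learner returns an FTA for the target on every R-representative sample over $\{\bot,0,1\}$. Then for every $n\ge2$ there are a target and an R-representative sample with $n_+=2n+1$ on which it asks at least $(n-1)^2$ MQs.*

*Proof.* Let $w=0^n1^n$ and $X=\{w\}$. The language $L_0=\{w\}$ is accepted by a chain with states $0,\dots,2n$. For $1\le i,j\le n-1$, identifying the states $i$ and $n+j$ gives an automaton for
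$$L_{ij}=0^i\,(0^{n-i}1^j)^*\,1^{n-j}.$$
The merged state has one incoming and one outgoing transition for each letter. Thus all these automata, including the chain, are deterministic in both directions and have a single accepting state.

The sets of strings accepted from their states are therefore pairwise disjoint. They are exactly the non-empty residuals, and every element of such a residual is a witness for it. The run on $w$ uses every transition and visits every state. Hence $X$ is R-representative for $L_0$ and for every $L_{ij}$.

A member of $L_{ij}\setminus\{w\}$ either equals $0^i1^{n-j}$, or begins with $0^n1^j0$ and ends with $10^{n-i}1^n$. In both cases it determines $(i,j)$. So the $(n-1)^2$ non-empty sets $L_{ij}\setminus\{w\}$ are pairwise disjoint. On the target $L_0$ the learner has to query an element of each of them, as otherwise it would behave identically on $L_0$ and on some $L_{ij}$. ∎

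### 4.2 The number of examples

The next bound holds even if the learner has unlimited time and receives exactly the sample that suits it best.

**Theorem 3.** *For every $\rho\ge1$ there are an alphabet of five symbols with maximal rank $\rho$ and a constant $c>0$ with the following property. Let $p$ be an integer and $b\geq 2$ an even integer with $\log p\le b\le p/60$. Then there is a family of finite languages, each with at most $p$ primes and only trees of size at most $(2\rho+4)b$, such that the following holds. If a learner identifies each language $L$ of the family from some sample $X_L$ with fewer than $2^{b/2}$ MQs, then some $X_L$ contains at least $c\,p^{\rho+1}/b$ trees.*

*Proof.* We hide about $p^{\rho+1}/b$ independent strings of length $b$ in a language, each of which is visible only as one missing tree. The alphabet consists of the leaf $\bot$, the unary symbols $0,1,h$, and a symbol $g$ of rank $\rho$.

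*The family.* Choose the integer $r$ with $3\cdot2^r\le p<6\cdot2^r$, and the largest integer $d$ with $2^{d+1}(4b+1)\le2^r$. Since $2(4b+1)\le10b\le p/6<2^r$, we have $0\le d\le r\le b$. The maximality of $d$ gives $2^d>2^r/(20b)$. Let
$$\mathcal Y=\{\mathbb B^j\mid0\le j\le2b\}\ \cup\ \{\mathbb B^i\,a\,\mathbb B^{\le b}\mid0\le i<b,\ a\in\mathbb B\},$$
$$\mathcal G=\{vY\mid v\in\mathbb B^{\le d},\ Y\in\mathcal Y\}.$$
Then $|\mathcal G|\le2^{d+1}(4b+1)\le2^r$, so there is an injection $\gamma:\mathcal G\to\mathbb B^r$. Let $T$ be the set of the trees $g(\bot u_1,\dots,\bot u_\rho)\,v$ with $u_1,\dots,u_\rho\in\mathbb B^r$ and $v\in\mathbb B^d$. Its cardinality is
$$M=2^{\rho r+d}>\frac{(p/6)^{\rho+1}}{20b}.$$
Put
$$U=\{tw\mid t\in T,\ w\in\mathbb B^{\le2b}\}\ \cup\ \{h(\bot\gamma(G))\,w\mid G\in\mathcal G,\ w\in G\}.$$
All trees in $U$ have size at most $(2\rho+4)b$. The family consists of the $2^{bM}$ distinct languages
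$$L_z=U\setminus\{t\,z(t)\mid t\in T\},\qquad z:T\to\mathbb B^b.$$

*The number of primes.* Call a set of strings *good* if it is a possibly empty union of members of $\mathcal G$. The left quotient of a member of $\mathcal G$ by a letter is empty, a member of $\mathcal G$, or $\mathbb B^{\le b}=\bigcup_{j\le b}\mathbb B^j$. Hence quotients of good sets are good. Moreover, for every string $a_1\cdots a_b\in\mathbb B^b$,
$$\mathbb B^{\le2b}\setminus\{a_1\cdots a_b\}=\bigcup_{j\le 2b,\ j\ne b}\mathbb B^j\ \cup\ \bigcup_{0\le i<b}\mathbb B^i\,(1-a_{i+1})\,\mathbb B^{\le b}.$$
So the residual of each tree $g(\bot u_1,\dots,\bot u_\rho)$ with respect to $L_z$ is good. The residual of $h(\bot\gamma(G))$ is $G$ itself.

It follows that every subtree of $L_z$ containing $g$ or $h$ has a good residual. Since all members of $\mathcal G$ are residuals, a good prime must be a member of $\mathcal G$. The remaining subtrees are the fewer than $2^{r+1}$ trees $\bot u$ with $u\in\mathbb B^{\le r}$. Thus $L_z$ has at most $3\cdot2^r\le p$ primes.

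*Counting.* Suppose that all samples $X_L$ have at most $k$ trees. We have $|U|<(M+2^r)\,2^{2b+1}\le2^{(\rho+4)b}$. So there are at most $(|U|+1)^k\le2^{(\rho+4)bk}$ possible samples.

We may assume that the learner never repeats a query. Queries outside $U$ are always answered negatively, and at most $M$ queries inside $U$ are. For a fixed sample, the run is determined by the positions of the latter in the sequence of queries. These positions form a subset of $\{1,\dots,2^{b/2}-1\}$ with at most $M$ elements, so there are at most $2^{bM/2}$ runs.

Different languages require different pairs of a sample and a run. Hence
$$2^{bM}\le2^{(\rho+4)bk}\cdot2^{bM/2},$$
which gives $k\ge M/(2\rho+8)$. The claim follows from the lower bound on $M$. ∎

Theorem 3 also shows that (P3) cannot be omitted. Over its alphabet, (P1) and (P2) can be met with at most $m+p\le6p^\rho$ trees. Taking $b$ to be a sufficiently small constant fraction of $p$, we see that a learner that succeeds on all such samples needs $2^{\Omega(p)}$ MQs.

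### 4.3 Trading examples for queries

We now match Theorem 3 by a learner whose computation time is not charged. Fix $\Sigma$ and an effective encoding of FTA by non-empty bit strings.

**Theorem 4.** *For every integer $N\ge2$ there is a learner with the following property. Let $L$ be accepted by an arbitrary FTA $\mathcal A$ that has $m_{\mathcal A}$ left-hand sides and a code of length $\ell$. Then the learner halts on every sample of $L$ after at most $n_+^2+8N\ell$ MQs, and it has a characteristic sample for $L$ of at most*
$$m_{\mathcal A}+O\!\left(\frac{\ell}{\log N}+\log\ell+1\right)$$
*trees. The learner is given neither $\ell$ nor $m_{\mathcal A}$.*

For $Y\subseteq L$ let $D(Y)=\{e[s]\mid e\in Cont(Y),\ s\in Subt(Y)\}$. The observation table of $X$ reveals $L$ on $D(X)$, and any given tree of $D(L)$ can be brought into $D(X)$ by two positive examples. Trees outside $D(L)$ cannot be pointed out in this way. The following lemma shows that there is no need to.

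We say that $X$ *covers* $\mathcal A$ if every left-hand side that occurs in some accepting run of $\mathcal A$ occurs in an accepting run on a tree of $X$. At most $m_{\mathcal A}$ trees are needed for this.

**Lemma 6.** *From a sample $X$ and an FTA for a language $H$ one can compute, without queries, an FTA for a language $H_X$ with the following property. If $X$ covers some FTA $\mathcal A$ for $L$, and $H$ agrees with $L$ on $D(L)$, then $H_X=L$.*

*Proof.* Call a tree $t=f(t_1,\dots,t_n)$ *supported* if there is a tree $h_0=e[f(s_1,\dots,s_n)]\in X$ such that
$$h_i:=e[f(t_1,\dots,t_i,s_{i+1},\dots,s_n)]\in H\qquad\text{for }1\le i\le n.$$
In a total DFTA for $H$, this can be decided from $f$ and the states reached by $t_1,\dots,t_n$. Delete the transitions that fail the test. The remaining automaton accepts the set $H_X$ of those trees in $H$ all of whose subtrees are supported.

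Assume the hypotheses. Since $\Box\in Cont(L)$, we have $L\subseteq Subt(L)\subseteq D(L)$. We claim that if $t_1,\dots,t_n\in Subt(L)$, then $t$ is supported iff $t\in Subt(L)$.

Let $t$ be supported. We have $h_0\in L$. If $h_{i-1}\in L$, then the context around $s_i$ in $h_{i-1}$ belongs to $Cont(L)$, so $h_i\in D(L)\cap H\subseteq L$. Hence $h_n=e[t]\in L$.

Conversely, let $t\in Subt(L)$. Take an accepting run of $\mathcal A$ on a tree containing $t$, and let $\langle f,q_1\cdots q_n\rangle$ be the left-hand side used at the root of $t$. As $X$ covers $\mathcal A$, there is a tree $e[f(s_1,\dots,s_n)]\in X$ with an accepting run that uses the same left-hand side at the displayed node. Both $s_i$ and $t_i$ can reach $q_i$, so $\mathcal A$ accepts every $h_i$. Thus all $h_i$ lie in $L\subseteq H$, and $t$ is supported.

By the claim and induction on trees, all subtrees of a tree are supported iff the tree is in $Subt(L)$. Therefore $H_X=H\cap Subt(L)=L$. ∎

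*Proof of Theorem 4.* Order the trees by size and then lexicographically. For a finite non-empty set $V$ of codes of FTA, call a tree *balanced* if at least $|V|/N$ members of $V$ accept it and at least $|V|/N$ reject it. Let $H(V)$ be the set of trees accepted by more than half of $V$. Both the set of balanced trees and $H(V)$ are Boolean combinations of regular languages, and hence effectively regular.

The learner first fills in the observation table of $X$. It then works in phases $k=1,2,4,\dots$. At the start of phase $k$, the set $V$ consists of all codes of length at most $k$. As long as $V\ne\emptyset$, the learner performs the first applicable step of the following three.

1. If there is a balanced tree, query the least one, and delete the members of $V$ that classify it wrongly.
2. If $H(V)$ disagrees with $L$ on a tree of $D(X)$, take the least such tree, and delete the members of $V$ that classify it wrongly.
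3. Return the canonical RFTA of $H(V)_X$ and halt.

Only step 1 asks a query. The code of $\mathcal A$ is never deleted, so the learner does not get past the first phase with $k\ge\ell$. There are thus at most $\log\ell+2$ phases, and their numbers $k+1$ add up to at most $8\ell$.

Phase $k$ starts with $|V|<2^{k+1}$. Step 1 leaves $V$ non-empty and retains at most a fraction $1-1/N$ of it. It is therefore executed at most $N(k+1)$ times in the phase, which gives the query bound.

In step 2 no tree is balanced and the majority is wrong, so fewer than $|V|/N$ members survive. This step is therefore executed at most $1+(k+1)/\log N$ times in phase $k$, and at most
$$C=\frac{8\ell}{\log N}+\log\ell+2$$
times altogether. In particular, the learner halts.

To obtain a characteristic sample, consider the *ideal run* in which step 2 uses $D(L)$ in place of $D(X)$. Up to its final step this run depends only on $L$, and the same bounds apply to it. Let $X_0$ consist of at most $m_{\mathcal A}$ trees covering $\mathcal A$, together with two trees for each $e[s]\in D(L)$ selected in step 2 of the ideal run: one member of $L$ with context $e$ and one with subtree $s$. Then $|X_0|\le m_{\mathcal A}+2C$.

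Let $X$ be a sample with $X_0\subseteq X\subseteq L$. The set $D(X)$ is contained in $D(L)$ and contains every tree selected in step 2 of the ideal run. By induction on the steps, the actual run makes the same choices as the ideal one. When it reaches step 3, the language $H(V)$ therefore agrees with $L$ on all of $D(L)$. By Lemma 6 the output is $\mathcal R_L$. ∎

**Corollary 2.** *Fix $\rho\ge1$, the alphabet of Theorem 3, and a constant $\alpha\ge\rho+3$. There is $\varepsilon>0$ such that the following holds for all sufficiently large $p$ and all integers $N$ with $p\le N\le2^{\varepsilon p}$. Consider the targets with at most $p$ primes, and the learners that ask at most $(n_++N)^\alpha$ MQs on them. The least $k$ for which such a learner has a characteristic sample of at most $k$ trees for each of these targets is*
$$\Theta\!\left(\frac{p^{\rho+1}}{\log N}\right).$$

*Proof.* For the upper bound, encode automata by their transition tables and apply Theorem 4 to $\mathcal A=\mathcal R_L$. Then $\ell=O(p^{\rho+1})$ and $m_{\mathcal A}=O(p^\rho)$. As $\log N\le p$, the sample has $O(p^{\rho+1}/\log N)$ trees. The number of queries is $n_+^2+O(N^{\rho+2})$, which is at most $(n_++N)^\alpha$ for large $p$.

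For the lower bound, take the family of Theorem 3 with $b=2\lceil(\rho+4)\alpha\log N\rceil$. For small $\varepsilon$ and large $p$ we have $\log p\le b\le p/60$. If one of the characteristic samples has more than $p^{\rho+1}$ trees, we are done. Otherwise each of them has $n_+\le(2\rho+4)b\,p^{\rho+1}\le N^{\rho+3}$. On these samples the learner asks at most $(2N^{\rho+3})^\alpha<2^{b/2}$ queries, and Theorem 3 applies. ∎

The case $N=p$ covers every learner whose number of queries is polynomial in $n_+$ and $p$. Each of them needs $\Omega(p^{\rho+1}/\log p)$ trees in the worst case, while $O(p^{\rho+1})$ suffice for PRESI.

## 5 Conclusion

The canonical RFTA can be learned in polynomial time from membership queries and a number of positive examples that is polynomial in the size of that automaton itself. The same algorithm handles all samples admitted by RESI and lowers the number of queries from cubic to quadratic, which is optimal.

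When only queries are counted, Corollary 2 determines the necessary number of examples up to a constant factor, from polynomial to exponential query budgets. For polynomial running time a factor of $\log p$ remains between Theorems 1 and 3, because the learner of Theorem 4 inspects exponentially many automata. We leave open whether an efficient learner can save this factor.
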